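# Beyond Bow-Freeness: Identifiability of Location-Scale Noise Models with Hidden Variables on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an acyclic directed mixed graph (ADMG) from a location-scale noise model with hidden confounders and hidden mediators. Khan, Shimizu and Pham obtained identifiability in this model for bow-free graphs under residual faithfulness. We allow every graph, and replace residual faithfulness by explicit conditions on the mechanisms and the noise.

Suppose that scales are bounded above and below, every observed parent affects the scale, and hidden effects are bounded. Then all directed edges are identifiable for unknown noise with regular densities and finite moments of every order. The location functions are arbitrary continuous functions, and no exceptional parameters are excluded. No finite number of moments suffices. Under lighter tails, the whole ADMG and the observed-level mechanisms are identifiable on an open dense set of parameters. We also give extensions to unbounded confounder and mediator effects.

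## 1 Introduction

Conditional independence determines a causal graph only up to Markov equivalence [2]. Restrictions on the structural equations can determine more, as in linear non-Gaussian models [3] and additive noise models [4]. Location-scale noise models (LSNMs) let the parents control the spread of a variable as well as its location. Without hidden variables, they are identifiable outside exceptional cases [5, 6, 7].

With hidden variables, the difficult configuration is the *bow*, a pair joined by both a direct edge and a hidden path. For additive noise, Maeda and Shimizu [8] identify the edges that are free of hidden paths, and Ashman et al. [9] identify bow-free ADMGs. Pham et al. [10] resolve some bows with the help of neighbouring variables. Li et al. [11] allow bows when the errors are additive and jointly Gaussian and the mechanisms are sublinear. Heteroscedasticity has also been used under confounding. Zou et al. [12] treat linear and partially linear models with auxiliary variables, and Lin et al. [13] study a score criterion in a confounded bivariate model.

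The closest result is due to Khan, Shimizu and Pham [1], who introduced LSNM-UV, a two-level LSNM with hidden variables. Their main theorem [1, Theorem 3] states that its ADMG is identifiable among bow-free graphs. It assumes *residual faithfulness*: two residuals from a given regression class are dependent whenever both depend on a common exogenous noise.

Both conditions are restrictive. If one hidden variable is a parent of all observed variables, bow-freeness forbids every directed edge. If the regression class contains linear functions, residual faithfulness fails even for four independent standard Gaussian variables, because $x_1-x_3-x_4$ and $x_2-x_3+x_4$ are independent.

We show that heteroscedasticity can take the place of both conditions. An extreme value of a child strongly favours those values of a parent at which the child's scale is large. No observation can be this informative about a variable without observed descendants, whatever the hidden variables do. Our contributions are:

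- **Directed edges on every graph.** All directed edges and scale functions are identifiable, including those in bows. No faithfulness or genericity assumption is used (Theorem 1).
- **The full ADMG.** Under lighter tails, the location functions and bidirected edges are also identifiable (Theorem 2). The additional non-degeneracy conditions hold on an open dense set (Proposition 2).
- **Unbounded mediators.** A mediator with unbounded effect can imitate a direct edge. It cannot reverse one unless a scale function has an exceptional form (Theorem 3).
- **Algorithm and sharpness.** A two-stage search uses $O(p^2)$ oracle queries for $p$ observed variables (Theorem 4). The moment condition cannot be lowered to any finite order (Proposition 3).

Our analytic assumptions are not implied by those of [1], so their theorem is not formally a special case of ours. Section 6 shows what fails without the principal ones.

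The use of tails to overcome endogeneity is known as identification at infinity [14]. D'Haultfœuille and Maurel [15] apply it to location-scale selection models, and Wang and Miao [16] to confounded effects with light-tailed errors. In those works the causal direction is given. Removing sinks one at a time is also standard [4]. What is new here is the sink criterion and its combination with tail arguments on an unknown graph with hidden mediators.

## 2 Preliminaries

### 2.1 Identifiability and oracles

Let $G$ be a DAG on $V=X\cup U$, with $X=\{x_1,\dots,x_p\}$ observed and $U$ finite and hidden. Let $\theta$ collect the mechanisms and noise laws, and let $P_{G,\theta}$ be the law of $X$. A feature is *identifiable* in a class of models if any two models in the class with $P_{G,\theta}=P_{G',\theta'}$ share it. The two models may have different hidden variables and different noise laws. An *oracle* answers queries whose answers depend only on the law of $X$.

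### 2.2 Unobserved backdoor paths and unobserved causal paths

We follow [1, 8]. An *unobserved causal path* (UCP) from $x_j$ to $x_i$ exists if $x_j$ is an ancestor of a hidden parent of $x_i$. We say that it *ends at* $x_i$. An *unobserved backdoor path* (UBP) between $x_i$ and $x_j$ exists if some vertex has directed paths, possibly of length zero, to a hidden parent of $x_i$ and to a hidden parent of $x_j$.

### 2.3 Acyclic directed mixed graphs

The target is $T_{ADMG}(G)=(A,B)$, as in [1]. Here $A(i,j)=1$ iff $x_j\to x_i$ is an edge of $G$. For $i\ne j$, $B(i,j)=1$ iff a UBP, or a UCP in either direction, joins $x_i$ and $x_j$. A bow is a pair with $A(i,j)=B(i,j)=1$.

## 3 The Causal Model

Let $K_i$ and $Q_i$ be the observed and the hidden parents of $v_i\in V$. The LSNM-UV model is

$$v_i=f_i(K_i)+g_i(K_i)\,\eta_i,\qquad \eta_i=m_i(Q_i)+s_i(Q_i)\,\epsilon_i, \tag{1}$$

with mutually independent $\epsilon_i$. The functions $f_i,g_i,m_i,s_i$ are called $f_i^1,g_i^1,f_i^2,g_i^2$ in [1], and $\eta_i$ is the *effective noise*.

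A positive continuous density $\rho$ is *regular* if for all $r>0$ and $\alpha\in(0,1)$ there are $R,C<\infty$ such that

$$\rho(t+h)\le C\rho(t)^{1-\alpha}\Big(\int_{t-R}^{t+R}\rho\Big)^{\alpha}\qquad(t\in\mathbb R,\ |h|\le r). \tag{2}$$

Examples are the logistic, Student and Johnson $S_U$ densities, every density proportional to $e^{-|t|^\beta}$ with $\beta>0$, and the convolution of any of these with an arbitrary law (Appendix A.1).

**Assumption 1 (Regularity).**

1. All functions in (1) are continuous, and $1/\Gamma\le g_i,s_i\le\Gamma$ for some $\Gamma<\infty$.
2. Every $\epsilon_i$ has a positive, continuous, bounded density $\rho_i$.
3. If $x_i$ is observed and $f_i$ or $m_i$ is unbounded, then $\rho_i$ is regular.

**Assumption 2 (Heteroscedasticity and tails).** For every observed $x_i$, the function $g_i$ depends on each variable in $K_i$, and at least one of the following holds:

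- **(a)** $m_i$ is bounded, and $\mathbb E|\epsilon_i|^n<\infty$ for every $n$;
- **(b)** no UCP ends at $x_i$, and $\mathbb E\exp(|\eta_i|^\gamma)<\infty$ for some $\gamma>0$.

Alternative (a) allows mediators and tails as heavy as log-normal ones. Alternative (b) allows unbounded confounder effects, which may dominate $\epsilon_i$. Neither the constants, the noise laws, nor the alternative that holds at each vertex need be known. The proofs in [1] also take every observed parent to enter $g_i$, and their simulations clip the scales to $[0.1,10]$.

An increasing affine change of $\eta_i$ can be absorbed into $f_i$ and $g_i$ without affecting any of our assumptions. When identifying these functions, we therefore normalize $f_i(0)=0$ and $g_i(0)=1$.

## 4 Identifiability result

All intervals below are nonempty, bounded and open. The following property depends only on the observed distribution. Its form is borrowed from three-circles inequalities in analysis.

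**Definition 1 (Diffuse variable).** Let $x_k\in S\subseteq X$, and let $\pi$ be the conditional law of $x_k$ given the other variables of $S$. We call $x_k$ *diffuse in $S$* if, for all intervals $I,J$ and all $\alpha\in(0,1)$, there are an interval $W$ and a constant $C$ such that

$$\pi(J)\le C\,\pi(I)^{1-\alpha}\,\pi(W)^{\alpha}\quad\text{almost surely.} \tag{3}$$

**Lemma 1.** *Under Assumption 1, if no other member of $S$ is a descendant of $x_k\in S$, then $x_k$ is diffuse in $S$.*

*Proof sketch.* Given all its non-descendants, hidden ones included, $x_k$ is an affine function of its own noise, and (3) holds. By Hölder's inequality, (3) survives averaging over the variables outside $S$. Full proofs of all results are in Appendix A. ∎

Call $S\subseteq X$ *closed* if $K_j\subseteq S$ for every $x_j\in S$. Let $\mathrm{cl}(x_i)$ be the smallest closed set containing $x_i$. A *leaf* of $S$ is a member with no child in $S$. A leaf may still have descendants in $S$ through hidden mediators.

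Let $x_i$ be a leaf of a closed set $S$. A *window* is a nonempty bounded open set $D$ of values of $S\setminus\{x_i\}$, and we also write $D$ for the corresponding event. With $\|\cdot\|_n$ denoting the $L^n$ norm, define

$$\ell_D(\tau)=\log\|x_i1_D\|_{e^\tau},\qquad \Lambda_i(D,D')=\lim_{N\to\infty}\frac1N\int_0^N(\ell_D-\ell_{D'})\,d\tau .$$

**Proposition 1.** *Under Assumptions 1 and 2, let $S$ be nonempty and closed.*

1. *Some member of $S$ is diffuse in $S$.*
2. *If $x_i$ is a leaf of $S$, then for all windows $D,D'$,*
$$\Lambda_i(D,D')=\log\sup_Dg_i-\log\sup_{D'}g_i . \tag{4}$$
3. *Every member that is diffuse in $S$ is a leaf of $S$.*

*Proof sketch.* Part 1 follows from Lemma 1. For Part 2, changing the window reweights the hidden variables but does not change the growth of the moments of $\eta_i$. For Part 3, apply (3) to high moments of a child. By Part 2, the child's scale then cannot depend on the diffuse variable. ∎

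Our first main result follows.

**Theorem 1.** *In the class of models (1) that satisfy Assumptions 1 and 2, on arbitrary DAGs, the matrix $A$ and the scale functions $g_i$ of the observed variables are identifiable.*

*Proof sketch.* Choose a diffuse variable, recover its scale function from (4), and read off its parents. Remove it and repeat. ∎

**Example 1 (An isolated bow).** Take $x_1\to x_2$, a confounder $x_1\leftarrow u_1\to x_2$ and a mediator $x_1\to u_2\to x_2$. Let the noises be Gaussian, the hidden effects bounded, $f_2(x)=e^x$ and $g_2(x)=2+\tanh x$. Theorem 3 of [1] excludes this graph, and their Lemma 4 needs a third observed variable. Here $x_2$ is diffuse and $x_1$ is not, and (4) reveals the direct edge.

To recover $B$, we identify the location functions too. Call $s_i$ *peaked* if $\limsup_{|q|\to\infty}s_i(q)<\sup s_i$.

**Assumption 3.** For all distinct observed $x_i,x_j$:

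1. $m_i$ is bounded, and $\mathbb Ee^{t\epsilon_i}<\infty$ for all $t>0$;
2. if a UCP ends at $x_i$, then $s_i$ is constant or peaked;
3. if $B(i,j)=1$, then $\eta_i$ and $\eta_j$ are dependent.

Item 3 concerns only the true effective noises. In [1, Lemma 2] it is derived from residual faithfulness, which concerns every pair of regression residuals.

**Theorem 2.** *Under Assumptions 1–3, $T_{ADMG}$ is identifiable over the class of all DAGs. So are the functions $f_i,g_i$ of the observed variables and the joint law of their effective noises.*

*Proof sketch.* By Theorem 1, $y_i=x_i/g_i(K_i)$ is a known function of the data. For windows of $\mathrm{cl}(x_i)$ we prove

$$\lim_{n\to\infty}\frac1n\log\frac{\mathbb E[e^{ny_i}1_D]}{\mathbb E[e^{ny_i}1_{D'}]}=\sup_D\frac{f_i}{g_i}-\sup_{D'}\frac{f_i}{g_i}. \tag{5}$$

This gives $f_i$, then $\eta_i$, and then $B$. ∎

The non-degeneracy conditions hold generically.

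**Proposition 2.** *Fix $G$ and noise densities as in Assumption 1(2). Consider the mechanisms that satisfy Assumption 1(1) and have $m_i$ bounded at observed vertices, with the topology of uniform convergence. On an open dense subset, every $g_i$ depends on each variable in $K_i$, and Assumptions 3(2) and 3(3) hold.*

*Proof sketch.* Each condition is implied by an open one. Dependence of effective noises is created by small perturbations along a UBP or UCP, one edge at a time. ∎

Assumption 2 excludes mediators with unbounded effect, such as the softplus mediators simulated in [1]. For such effects $A$ need not be identifiable (Proposition 3), but edge directions can still be determined. Call an edge $x_k\to x_i$ *masked* if $x_k$ is diffuse in $\mathrm{cl}(x_i)$.

**Theorem 3.** *Consider models that satisfy only Assumption 1.*

1. *Suppose that no edge of $(G,\theta)$ is masked and that $P_{G',\theta'}=P_{G,\theta}$. Then for every edge $x_k\to x_i$ of $G$, the variable $x_k$ is an ancestor of $x_i$ in $G'$.*
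2. *Let $x_k\in K_i$ and $\mathbb E\exp(|\eta_i|^\gamma)<\infty$ for some $\gamma>0$. Keep everything except $g_i$ fixed. If two choices $g$ and $\tilde g$ of $g_i$ both mask $x_k\to x_i$, then $\tilde g/g$ does not depend on $x_k$.*

Thus masking confines $\log g_i$ to an affine subspace of infinite codimension. In contrast to [1, Lemma 4], no additional unconfounded parent is required.

## 5 Search method

**Algorithm 1.**

*Stage 1 (directed edges).* Set $S\leftarrow X$ and $A\leftarrow0$. While $S\neq\emptyset$:

1. Find an $x_i$ that is diffuse in $S$.
2. Obtain $g_i$ from (4), shrinking $D$ to a point and $D'$ to the origin.
3. Set $A(i,j)\leftarrow1$ for each $x_j$ on which $g_i$ depends, and remove $x_i$ from $S$.

*Stage 2 (bidirected edges).* Obtain each $f_i$ from (5) in the same way, and form $\eta_i=(x_i-f_i)/g_i$. For $i\ne j$, set $B(i,j)\leftarrow1$ exactly when $\eta_i$ and $\eta_j$ are dependent.

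**Theorem 4.** *Under Assumptions 1 and 2, Stage 1 returns the true $A$. If Assumption 3 also holds, Stage 2 returns the true $B$. The algorithm makes at most $p(p+1)/2$ diffuseness queries, $2p$ queries for a function, and $p(p-1)/2$ independence queries.*

This is a population statement. The queries involve limits in the tails, and we claim no finite-sample guarantee.

## 6 Counterexamples

For $\nu>0$, let $\rho_\nu(t)\propto(1+t^2)^{-(\nu+1)/2}$. This rescaled Student density is regular, and its moments of order below $\nu$ are finite.

**Proposition 3.** *In each case below, all models satisfy Assumption 1.*

1. *For every $\nu>0$, there are fully observed models $x_1\to x_2$ and $x_2\to x_1$ with the same law. They satisfy Assumption 2(a), except that only the noise moments of order below $\nu$ are finite.*
2. *Let $x_1=\epsilon_1$ and $x_2=f(x_1)+g(x_1)\epsilon_2$, with $\epsilon_2\sim\rho_\nu$. Let $f$ and $\log g$ be any bounded $C^2$ functions with bounded first and second derivatives. Then the same law arises from a model with $A=0$ and bounded hidden effects.*
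3. *There are two models with Gaussian noise, the same law and the same $B$, such that one has a heteroscedastic bow and the other has $A=0$. They violate Assumption 2 only through an unbounded $m_2$ at the end of a UCP.*

Part 2 shows that with Student noise the failure is not confined to exceptional mechanisms.

Three other hypotheses also cannot be dropped.

- **Heteroscedasticity.** Without it, linear Gaussian models are reversible.
- **The lower bound on scales.** Without it, the symmetric density proportional to $\exp\{-(x_1^2+x_2^2+x_1^2x_2^2)/2\}$ is an LSNM in both directions [5, 17].
- **Bounded confounder effects in Theorem 2.** Let $x_1=\epsilon_1$ and $x_2=g(x_1)\epsilon_2$, with standard Gaussian noise. Then $x_2=-x_1g(x_1)/2+g(x_1)\eta_2$ with $\eta_2=\epsilon_2+x_1/2$. The pair $(x_1,\eta_2)$ has the law of $(u+\epsilon_1',u+\epsilon_2')$ for independent centred Gaussians $u,\epsilon_1',\epsilon_2'$ with variances $1/2,1/2,3/4$. So both values of $B(1,2)$ are possible.

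## 7 Conclusion

In LSNM-UV, heteroscedasticity identifies direct edges even inside bows. Under our assumptions, the directed part of the ADMG is identifiable on every graph without faithfulness, and the moment condition cannot be reduced to a finite order. With lighter tails and bounded hidden effects, the entire ADMG is identifiable on an open dense set of parameters. We do not know whether the exponential moments in Theorem 2 are necessary. Finite-sample estimation also remains open.

## Appendix A: Theoretical proofs

Assumption 1 is in force throughout. Constants $c,C>0$ may change from line to line, but never depend on $n$ or $\tau$.

### A.1 Regular densities

Put $\psi=-\log\rho$. If $|\psi(t+h)-\psi(t)|$ is bounded over $t\in\mathbb R$ and $|h|\le1$, both sides of (2) are comparable to $\rho(t)$ with $R=1$. This covers the logistic, Student and Johnson $S_U$ densities, and $e^{-|t|^\beta}$ for $\beta\le1$.

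For $\beta>1$, take $R=1+4r/\alpha$. For large $t$, the derivative $\psi'$ lies in $[a/2,2a]$ on $[t-R,t+R]$, where $a=\psi'(t)>0$. Hence

$$\rho(t+h)\le\rho(t)e^{2ra},\qquad \int_{t-R}^{t-R+1}\rho\ \ge\ \rho(t)e^{2ra/\alpha},$$

which gives (2). The left tail is symmetric, and bounded $t$ is covered by continuity and positivity. Hölder's inequality shows that convolution with any law preserves (2).

### A.2 Auxiliary facts and proof of Lemma 1

We use four consequences of (1).

**(F1)** The vector $V$ has a positive continuous density.

**(F2)** The effective noise $\eta_j$ is a function of $\epsilon_j$ and of the noises of $Q_j$ and their ancestors. Let $U_0$ be the set of hidden variables with no observed ancestor. If no UCP ends at $x_j$, then $Q_j\subseteq U_0$, and $Q_j$ is a function of the noises of $U_0$.

**(F3)** If $x_i$ is a leaf of a closed set $S$, then $S^-=S\setminus\{x_i\}$ is closed. The map $(x_j)_{j\in S^-}\mapsto(\eta_j)_{j\in S^-}$ is a homeomorphism, whose inverse is obtained by solving (1) in causal order. Hence every window contains a *noise box* $\{\eta_j\in I_j\text{ for all }j\in S^-\}$, where the $I_j$ are intervals. Every window is also contained in a noise box.

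**(F4)** In the setting of (F3), suppose that $\eta_i$ has all moments. On a window $D$, the function $f_i$ is bounded, while $\eta_i$ is essentially unbounded by (F1). Hence $\|g_i\eta_i1_D\|_n\to\infty$, and

$$\ell_D(\tau)=\log\|g_i\eta_i1_D\|_{e^\tau}+o(1).$$

If $\mathbb E\exp(|\eta_i|^\gamma)<\infty$, then $\|\eta_i\|_n\le Cn^{1/\gamma}$. In that case $\ell_D(\tau)$ and $\lambda_D(\tau):=\log\|\eta_i1_D\|_{e^\tau}$ are nondecreasing and $O(1+\tau)$.

**Lemma 2.** *Let $\epsilon$ have a regular density $\rho$. For all $I,J,\alpha$ there are $W,C$ such that the law $\pi$ of $\mu+\sigma\epsilon$ satisfies (3) for every $\mu\in\mathbb R$ and $\sigma\in[\Gamma^{-2},\Gamma^2]$.*

*Proof.* Apply (2) with $r=\Gamma^2\operatorname{diam}(I\cup J)$. Let $W$ contain all points within $\Gamma^2R$ of $I$, and let $\varrho$ be the density of $\pi$. For $a\in I$ and $b\in J$,

$$\sigma\varrho(b)\le C(\sigma\varrho(a))^{1-\alpha}\pi(W)^\alpha .$$

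Choose $a$ with $\varrho(a)\le\pi(I)/|I|$, and integrate over $b\in J$. ∎

**Proof of Lemma 1.** Condition on all variables other than $x_k$ and its descendants. Then $x_k=\mu+\sigma\epsilon_k$, where $\mu=f_k+g_km_k$ and $\sigma=g_ks_k$ are fixed, and $\epsilon_k$ keeps its law.

If $\rho_k$ is regular, Lemma 2 gives (3) for this conditional law. Otherwise $\mu$ is bounded by Assumption 1(3). The conditional probability of $I$ is then bounded below, so (3) holds with $W=I$.

In both cases $W$ and $C$ are deterministic. Take conditional expectations given $S\setminus\{x_k\}$ and apply Hölder's inequality. ∎

The last step also shows that a variable diffuse in $S$ is diffuse in every subset of $S$ that contains it. Further, let $x_k$ be diffuse in $S$, and let $Y\ge0$ be a function of $S\setminus\{x_k\}$. Hölder's inequality, and Jensen's inequality together with $\pi(W)\le1$, give respectively

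$$\mathbb E[Y1_{x_k\in J}]\le C\,\mathbb E[Y1_{x_k\in I}]^{1-\alpha}\,\mathbb E[Y1_{x_k\in W}]^{\alpha}, \tag{6}$$

$$\mathbb E[Y^{1-\alpha}1_{x_k\in J}]\le C\,\mathbb E[Y1_{x_k\in I}]^{1-\alpha}. \tag{7}$$

**Lemma 3.** *Let $Z\subseteq X$, with $m_j$ bounded for all $j\in Z$, and let the $I_j$ be intervals. Conditionally on all noises outside $Z$, the event $\{\eta_j\in I_j\text{ for all }j\in Z\}$ has probability at least some $c>0$.*

*Proof.* Reveal the noises of $Z$ in causal order. When $\epsilon_j$ is reached, $Q_j$ is already determined. The pair $(m_j,s_j)$ lies in a compact subset of $\mathbb R\times(0,\infty)$. So the conditional probability of $\eta_j\in I_j$ has a deterministic positive lower bound. Multiply these bounds. ∎

**Lemma 4.** *Let $a,b:[0,\infty)\to\mathbb R$ be nondecreasing and $O(1+\tau)$. Suppose that for every $\delta>0$, as $\tau\to\infty$,*

$$a(\tau-\delta)\le b(\tau)+o(1),\qquad b(\tau-\delta)\le a(\tau)+o(1).$$

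*Then $N^{-1}\int_0^N(a-b)\to0$.*

*Proof.* With $C$ independent of $\delta$,

$$\int_0^Na=\int_\delta^Na(\tau-\delta)\,d\tau+\int_{N-\delta}^Na\ \le\ \int_0^Nb+o(N)+C\delta(1+N).$$

Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. Exchange $a$ and $b$. ∎

For $x_k\in K_i$, we write $I\times O$ for a window of $\mathrm{cl}(x_i)$ in which $x_k\in I$ and the remaining coordinates, if any, lie in $O$.

**Lemma 5.** *Suppose that $x_k\to x_i$ is masked and $\mathbb E\exp(|\eta_i|^\gamma)<\infty$ for some $\gamma>0$. Then $\Lambda_i(J\times O,I\times O)=0$ for all $I,J,O$.*

*Proof.* Apply (7) with $Y=|x_i|^n1_O$, $n=e^\tau$ and $1-\alpha=e^{-\delta}$. Taking logarithms and dividing by $(1-\alpha)n$ gives

$$\ell_{J\times O}(\tau-\delta)\le\ell_{I\times O}(\tau)+o(1).$$

The same holds with $I$ and $J$ exchanged. Apply (F4) and Lemma 4. ∎

### A.3 Proof of Proposition 1

**Part 1.** Apply Lemma 1 to the last member of $S$ in a topological order of $G$.

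**Part 2.** For $0<\beta<\sup_Dg_i$, let $D_\beta=D\cap\{g_i>\beta\}$, which is again a window.

*Case (a): $x_i$ satisfies Assumption 2(a).* With $\bar s=\sup s_i$, we prove

$$\frac{\|x_i1_D\|_n}{\|\epsilon_i\|_n}\longrightarrow\bar s\,\sup_Dg_i, \tag{8}$$

which implies (4). On $D$ we have $|x_i|\le C+\bar s(\sup_Dg_i)|\epsilon_i|$. Since $\|\epsilon_i\|_n\to\infty$, this gives the upper bound.

For the lower bound, fix $\beta$ as above and $0<\sigma<\bar s$. Choose a noise box inside $D_\beta$, with intervals $I_j$. Let $Z$ consist of those $x_j\in S^-$ for which there is a UCP from $x_i$ to $x_j$. These vertices cannot satisfy 2(b), so their $m_j$ are bounded. Define

$$E_0=\{s_i(Q_i)>\sigma,\ \eta_j\in I_j\text{ for }j\in S^-\setminus Z\},\qquad E=E_0\cap\{\eta_j\in I_j\text{ for }j\in Z\}.$$

The event $E_0$ places nonempty open conditions on the disjoint coordinate sets $Q_i$ and $S^-$. So $\mathbb P(E_0)>0$ by (F1).

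Every member of $Z$ is a descendant of $x_i$. By acyclicity, no member of $Z\cup\{x_i\}$ is an ancestor of a variable in $Q_i$. If one were an ancestor of a variable in $Q_j$ with $j\in S^-$, then $j\in Z$. By (F2), $E_0$ is therefore determined by the noises outside $Z\cup\{x_i\}$. Lemma 3 now gives

$$\mathbb P(E\mid\epsilon_i)\ge c\,\mathbb P(E_0)=:c'>0.$$

We have $E\subseteq D$, and $|x_i|\ge\beta\sigma|\epsilon_i|-C$ on $E$. Thus

$$\|x_i1_D\|_n\ge\beta\sigma\,(c')^{1/n}\|\epsilon_i\|_n-C.$$

Let $n\to\infty$, and then let $\beta\uparrow\sup_Dg_i$ and $\sigma\uparrow\bar s$. This proves (8).

*Case (b): $x_i$ satisfies Assumption 2(b).* Let $\mathcal F$ be generated by $\epsilon_i$ and the noises of $U_0$. By (F2), $\eta_i$ is $\mathcal F$-measurable.

This time let $Z$ consist of the members of $S^-$ with bounded $m_j$. Every $j\in S^-\setminus Z$ satisfies 2(b) and has regular noise. Given $\mathcal F$, the corresponding $\eta_j$ are independent affine images of their own noises. They do not involve the noises of $Z$.

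Choose a noise box containing $D$, with intervals $J_j$, and one inside $D'$, with intervals $I_j$. Lemma 2, with $\pi(W)\le1$, and then Lemma 3 give

$$\mathbb P(D\mid\mathcal F)\le\prod_{j\in S^-\setminus Z}\mathbb P(\eta_j\in J_j\mid\mathcal F)\le C\prod_{j\in S^-\setminus Z}\mathbb P(\eta_j\in I_j\mid\mathcal F)^{1-\alpha}\le C\,\mathbb P(D'\mid\mathcal F)^{1-\alpha}.$$

Multiply by $|\eta_i|^{(1-\alpha)n}$, take expectations and use Jensen's inequality:

$$\mathbb E[|\eta_i|^{(1-\alpha)n}1_D]\le C\,\mathbb E[|\eta_i|^n1_{D'}]^{1-\alpha}.$$

Hence $\lambda_D(\tau-\delta)\le\lambda_{D'}(\tau)+o(1)$ for every $\delta>0$ and every pair of windows. By Lemma 4, the average of $\lambda_D-\lambda_{D'}$ over $[0,N]$ tends to zero. By (F4),

$$\log\beta+\lambda_{D_\beta}+o(1)\ \le\ \ell_D\ \le\ \log\sup_Dg_i+\lambda_D+o(1).$$

Fix a window $D^*$. Averaging and letting $\beta\uparrow\sup_Dg_i$ shows that the average of $\ell_D-\lambda_{D^*}$ tends to $\log\sup_Dg_i$. Subtracting the same statement for $D'$ gives (4).

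**Part 3.** Suppose that $x_k$ is diffuse in $S$ and has a child $x_i\in S$. Then $x_k$ is diffuse in $\mathrm{cl}(x_i)\subseteq S$, and $x_i$ is a leaf of $\mathrm{cl}(x_i)$. Since $g_i$ is continuous and depends on $x_k$, there are $I,J,O$ with

$$\sup_{I\times O}g_i<\sup_{J\times O}g_i. \tag{9}$$

If $x_i$ satisfies 2(b), then (4) and Lemma 5 contradict (9).

If $x_i$ satisfies 2(a), apply (6) with $Y=|x_i|^n1_O$. Take $n$th roots, divide by $\bar s\|\epsilon_i\|_n$, and use (8):

$$\sup_{J\times O}g_i\le\Big(\sup_{I\times O}g_i\Big)^{1-\alpha}\Big(\sup_{W\times O}g_i\Big)^{\alpha}\le\Big(\sup_{I\times O}g_i\Big)^{1-\alpha}\Gamma^\alpha .$$

The last expression does not involve $W$. Letting $\alpha\to0$ contradicts (9). ∎

### A.4 Proof of Theorem 1

Take two models with the same observed law, and a nonempty set $S$ that is closed in both. Initially $S=X$. By Proposition 1, some $x_i$ is diffuse in $S$. Diffuseness is a property of the common law, so $x_i$ is a leaf of $S$ in both models.

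Regard the two scale functions of $x_i$ as functions of all variables in $S\setminus\{x_i\}$. Apply (4) to balls shrinking to a point $y$ and to $0$. By continuity, $g_i(y)/g_i(0)$ is the same in both models. By Assumption 2, $K_i$ is exactly the set of variables on which this function depends, so the parent sets agree.

The set $S\setminus\{x_i\}$ is closed in both models, and induction completes the proof. ∎

### A.5 Proofs of Theorems 2 and 4

Take $S=\mathrm{cl}(x_i)$. We first show that, for every window $D$,

$$\frac1n\log\frac{\mathbb E[e^{n\eta_i}1_D]}{\mathbb E[e^{n\eta_i}]}\longrightarrow0. \tag{10}$$

The expectations are finite by Assumption 3(1), and the ratio is at most one. Let $M(t)=\mathbb Ee^{t\epsilon_i}$ and $\Psi_n(q)=e^{nm_i(q)}M(ns_i(q))$. All variables in $S^-\cup Q_i$ are ancestors of $x_i$, so they are jointly independent of $\epsilon_i$. Hence

$$\mathbb E[e^{n\eta_i}1_D]=\mathbb E[\Psi_n(Q_i)\,\mathbb P(D\mid Q_i)].$$

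*Case 1: no UCP ends at $x_i$.* By (F2), (F3) and Lemma 3 with $Z=S^-$, we have $\mathbb P(D\mid Q_i)\ge c$. This proves (10).

*Case 2: $s_i$ is constant.* The ratio equals $\mathbb E[e^{nm_i}1_D]/\mathbb E[e^{nm_i}]$. For each $\delta>0$ it is at least

$$e^{-n\delta}\,\mathbb P\big(D\cap\{m_i>\sup m_i-\delta\}\big).$$

This probability is positive by (F1), and (10) follows.

*Case 3: $s_i$ is peaked.* Choose $\sigma<\sigma'<\sup s_i$ such that $H=\{q:s_i(q)\ge\sigma\}$ is compact. The function $\log M$ is convex. Its derivative tends to infinity, because $\epsilon_i$ is unbounded above. For $q\notin H$ and $s_i(q')>\sigma'$, it follows that

$$\log\Psi_n(q')-\log\Psi_n(q)\ge-2n\|m_i\|_\infty+n(\sigma'-\sigma)(\log M)'(n/\Gamma)\ge0$$

for all large $n$, uniformly in $q,q'$. Since $\mathbb P(s_i>\sigma')>0$, we obtain

$$\mathbb E\Psi_n(Q_i)\le C\,\mathbb E[\Psi_n(Q_i)1_{Q_i\in H}].$$

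Each variable $v_l$ has conditional density at most $\Gamma^2\sup\rho_l$ given its predecessors, so $Q_i$ has a bounded density. By (F1), the measure $\mathbb P(D,\,Q_i\in\cdot)$ has a density bounded below on $H$. Therefore $\mathbb P(D\mid Q_i)\ge c$ on $\{Q_i\in H\}$. This proves (10).

Now write $y_i=\phi+\eta_i$, where $\phi=f_i/g_i$. For $\beta<\sup_D\phi$,

$$e^{n\beta}\,\mathbb E[e^{n\eta_i}1_{D\cap\{\phi>\beta\}}]\ \le\ \mathbb E[e^{ny_i}1_D]\ \le\ e^{n\sup_D\phi}\,\mathbb E[e^{n\eta_i}].$$

Together with (10), this gives (5).

By Theorem 1, the observed law determines $\mathrm{cl}(x_i)$ and $y_i$. Shrinking the windows in (5) and using $\phi(0)=0$ determines $f_i$. It therefore determines every $\eta_i$ as a function of $X$, and hence their joint law.

If $B(i,j)=0$, the sets of noises listed in (F2) for $\eta_i$ and $\eta_j$ are disjoint, as in [1, Lemma 2]. Indeed, if $\epsilon_i$ or $\epsilon_j$ were shared there would be a UCP, and any other shared noise would give a UBP. So $\eta_i$ and $\eta_j$ are independent. If $B(i,j)=1$, they are dependent by Assumption 3(3). Thus $B$ is determined, which proves Theorem 2.

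Stage 1 of Algorithm 1 performs the steps of A.4, and Stage 2 performs those just given. A pass of Stage 1 makes at most $|S|$ diffuseness queries. Each variable needs two functions, and each pair needs one independence query. This proves Theorem 4. ∎

### A.6 Proof of Proposition 2

There are finitely many conditions, so we may treat them separately. Dependence of $g_i$ on a given argument is open and dense. If $Q_i\ne\emptyset$, peakedness of $s_i$ is open. It is also dense, since one can add a small compactly supported bump at a point where $s_i$ is close to its supremum.

Fix a pair with $B(i,j)=1$. If mechanisms converge uniformly, every variable converges for each fixed value of the noises, by induction along the causal order. Independence is preserved under such limits. So dependence of $\eta_i$ and $\eta_j$ is an open condition. It remains to prove density.

*A perturbation fact.* Let $w,y,z$ be random variables with $\mathbb E|y|<\infty$. Suppose that $\kappa$ is bounded, $\mathbb E\kappa(z)=0$ and $\mathbb E[y\kappa(z)]\ne0$. Then $w+ty$ and $z$ are dependent for all small $t\neq0$.

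To see this, let $\chi_R(a)=R\arctan(a/R)$. The function $t\mapsto\mathbb E[\chi_R(w+ty)\kappa(z)]$ has derivative $\mathbb E[\chi_R'(w)y\kappa(z)]$ at zero. For large $R$ this is nonzero, by dominated convergence. The function is then nonzero for all small $t\ne0$, which rules out independence.

*Crossing an edge.* Let $v\to v_a$ be an edge. Suppose that $v$ and $z$ are dependent, and that the mechanisms of $v_a$ do not affect $z$. Choose bounded continuous $\varphi,\kappa$ with $\mathbb E\kappa(z)=0$ and $\mathbb E[\varphi(v)\kappa(z)]\neq0$. The perturbation fact gives the following.

- If $v$ is observed, adding $t\varphi(v)$ to $f_a$ makes $v_a$ dependent on $z$.
- If $v$ is hidden, adding $t\varphi(v)$ to $m_a$ makes $\eta_a$ dependent on $z$.
- The latter change adds $tg_a\varphi(v)$ to $v_a$. After adding a small constant to $g_a$ if necessary, $\mathbb E[g_a\varphi(v)\kappa(z)]\ne0$. So $v_a$ can be made dependent on $z$ in this case too.

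*A UCP from $x_j$ to $x_i$.* Adding a constant $t$ to $g_j$ adds $t\eta_j$ to $x_j$. We first make $x_j$ dependent on $\eta_j$, without requiring $\eta_j$ to be integrable. Since $g_j\ge1/\Gamma$, we have $|x_j|\ge|\eta_j|/\Gamma-|f_j(K_j)|$. If $K_j=\emptyset$, dependence is immediate. If $\eta_j$ is integrable, it follows from the perturbation fact with $y=z=\eta_j$ and $\kappa$ the centred arctangent. In general, choose a bounded compactly supported $\kappa$ with $\mathbb E\kappa(\eta_j)=0$ and $\mathbb E[\eta_j\kappa(\eta_j)]\ne0$. A difference of normalized indicators of two disjoint intervals will do. The proof of the perturbation fact uses only integrability of $y\kappa(z)$, so it applies unchanged.

Now keep $z=\eta_j$ and cross the edges of the path in order. The last edge has a hidden tail, so it makes $\eta_i$ dependent on $\eta_j$.

*A UBP, with no UCP in either direction.* Start the two directed paths to $Q_i$ and $Q_j$ at their last common vertex $v$. They then share only $v$. Neither contains $x_i$ or $x_j$, since this would give a cycle or a UCP. Extend them to $x_i$ and $x_j$, respectively.

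Begin with the dependent pair $(v,v)$. Advance along one path at a time, always to the unvisited vertex that is earliest in a fixed topological order. The mechanisms of that vertex do not affect the other member of the pair, so the crossing step applies. On reaching $x_i$ or $x_j$, use its effective noise as the member of the pair. At the end, $\eta_i$ and $\eta_j$ are dependent.

In both cases we made finitely many arbitrarily small bounded perturbations. ∎

### A.7 Proof of Theorem 3

**Part 1.** Suppose that $x_k\to x_i$ in $G$, but that $x_k$ is not an ancestor of $x_i$ in $G'$. Choose a topological order of $G'$ in which $x_i$ precedes $x_k$. Starting from $S=X$, remove the observed variables in the reverse of this order.

We claim that each removed variable is a leaf of the current $S$ in $G$, so that $S$ stays closed in $G$. The variable $x_l$ being removed is diffuse in $S$, by Lemma 1 applied to $G'$. If it had a child $x_j\in S$ in $G$, it would be diffuse in $\mathrm{cl}(x_j)\subseteq S$. The edge $x_l\to x_j$ would then be masked. This proves the claim.

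When $x_k$ is removed, however, its child $x_i$ is still in $S$. This is a contradiction.

**Part 2.** Changing $g_i$ affects neither $\eta_i$ nor the other variables of $\mathrm{cl}(x_i)$. Let $h=\log(\tilde g/g)$, and let $\ell_D$ and $\tilde\ell_D$ refer to the two choices. By (F4),

$$\inf_Dh+o(1)\le\tilde\ell_D-\ell_D\le\sup_Dh+o(1).$$

By Lemma 5, $\Lambda_i(J\times O,I\times O)=0$ for both choices. Subtracting gives $\inf_{J\times O}h\le\sup_{I\times O}h$. Shrink $I,J,O$ to arbitrary points $a,b,y$. Then $h(b,y)\le h(a,y)$ for all $a,b,y$, so $h$ does not depend on $x_k$. ∎

### A.8 Proof of Proposition 3

**Part 1.** We use a member of the known family of densities with Student conditionals [17]:

$$p(x_1,x_2)\propto(1+x_1^2+x_2^2+2x_1^2x_2^2)^{-(\nu+1)/2}.$$

Let $g(x)^2=(1+x^2)/(1+2x^2)\in(1/2,1]$. Then $p(x_1,x_2)\propto\rho_\nu(x_1)\rho_\nu(x_2/g(x_1))$. So $x_2=g(x_1)\epsilon_2$, where $\epsilon_2\sim\rho_\nu$ is independent of $x_1$, and $x_1$ has density proportional to $g\rho_\nu$. By symmetry, the same representation holds in the other direction.

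**Part 2.** For $w=(m,s)$ with $s>0$, put

$$F_t(w)=\frac1s\rho_\nu\Big(\frac{t-m}s\Big)\ \propto\ \frac{s^\nu}{((t-m)^2+s^2)^{(\nu+1)/2}} .$$

Direct differentiation gives $(\partial_m^2+\partial_s^2+\frac{1-\nu}s\partial_s)F_t=0$. This is the equation used in [18].

The curve $w(x)=(f(x),g(x))$ lies in a compact subset of an open disc $\Delta$ whose closure is in the upper half-plane. Parametrize the boundary circle as $b(\omega)$, $\omega\in[0,2\pi]$.

We use the classical Poisson representation [19]. A uniformly elliptic operator with smooth coefficients and no zeroth-order term on $\overline\Delta$ has a smooth, strictly positive kernel $P$ on $\Delta\times[0,2\pi]$ such that

$$F(w)=\int_0^{2\pi}P(w,\omega)F(b(\omega))\,d\omega$$

for every solution $F$ that is smooth on $\overline\Delta$. Taking $F=1$ shows that $P(w,\cdot)$ is a probability density.

Let $k(x,\omega)=P(w(x),\omega)$. It is bounded away from zero, and its first two $x$-derivatives are bounded. For small $\sigma>0$, the function $\tilde k=k-\sigma^2\partial_x^2k$ is therefore positive and continuous, and it integrates to one in $\omega$. For a standard Laplace variable $L$, two integrations by parts give

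$$\mathbb E\,\tilde k(x+\sigma L,\omega)=k(x,\omega).$$

Introduce the hidden mediator $u_1=x_1+\sigma L$ and a standard Gaussian hidden root $u_2$. Let $\Omega(u_1,u_2)$ be the $\Phi(u_2)$-quantile of $\tilde k(u_1,\cdot)$, where $\Phi$ is the standard Gaussian distribution function. This is a continuous function. Set

$$(m_2,s_2)=b(\Omega(u_1,u_2)),\qquad x_2=m_2+s_2\epsilon_2,\qquad\epsilon_2\sim\rho_\nu .$$

This model has $A=0$, a bounded $m_2$, and a scale $s_2$ bounded above and below. Given $x_1$, the angle $\Omega$ has density $k(x_1,\cdot)$. So the conditional density of $x_2$ at $t$ is

$$\int_0^{2\pi}k(x_1,\omega)F_t(b(\omega))\,d\omega=F_t(w(x_1)),$$

as in the original model.

**Part 3.** Let $g(x)=3+\tanh x$ and $x_1=\epsilon_1$, and let all noises be standard Gaussian. The first model is

$$u=\sin x_1+\epsilon_u,\qquad x_2=g(x_1)(u+\epsilon_2).$$

The second is

$$u=g(x_1)\sin x_1+\sqrt{2g(x_1)^2-1}\;\epsilon_u,\qquad x_2=u+\epsilon_2 .$$

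In both, $x_2$ given $x_1$ is Gaussian with mean $g(x_1)\sin x_1$ and variance $2g(x_1)^2$. Both contain the UCP $x_1\to u\to x_2$, and only the first contains the edge $x_1\to x_2$. ∎
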